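# Approximating Higher-Order Distances with High Confidence Using Rounded Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the size of a sketch for the $l_p$ distance, $p>2$, depends on the failure probability $\delta$. For linear sketches in $D$ dimensions, the size must grow like $D^{1-2/p}\epsilon^{-2}\log(1/\delta)$. We show that this is not the cost of sketching in general.

For every real $p\in(2,4]$, we replace $\log(1/\delta)$ by $\log^{2/p}(1/\delta)$, up to logarithmic factors in $D$, and we prove that no sketch has a smaller exponent. For $p>4$ we obtain $\log^{1/2}(1/\delta)$. The error is relative, and every vector is encoded on its own by the same map. In particular, the optimal size for preserving all $l_4$ distances among $n$ vectors is $\epsilon^{-2}\sqrt{D\log n}$ words per vector, up to logarithmic factors in $D$.

## 1 Introduction

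For $x,y\in\mathbb R^D$ and a real number $p>2$, write $z=x-y$ and
$$d_{(p)}=\sum_{i=1}^D|x_i-y_i|^p=\|z\|_p^p .$$
We want to replace each row of a data matrix by a short summary, from which these distances can be estimated.

### 1.1 Impact of the Failure Probability

A *sketch of size $k$* is a random map from $\mathbb R^D$ to $\{0,1\}^k$, drawn independently of the data, together with a decoder. The decoder sees the images of $x$ and $y$ and knows the map. As with a projection matrix, the description of the map is not counted. An *$(\epsilon,\delta)$-sketch* satisfies
$$\Pr\big(|\hat d-d_{(p)}|\le\epsilon\, d_{(p)}\big)\ge1-\delta$$
for every pair with $\|z\|_p\in\{0\}\cup[1,\Phi]$. For integer entries bounded by $M$, one can take $\Phi=2MD^2$. A *word* is $\log\Phi$ bits.

To serve all pairs among $n$ rows, one takes $\delta\approx n^{-2}$. The dependence on
$$L=\ln(1/\delta)$$
is therefore the counterpart of the factor $\log n$ in the Johnson–Lindenstrauss Lemma [8].

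### 1.2 Earlier Sketches for $p>2$

Li, Mahoney and She [13] treat even $p$ by applying normal random projections to the coordinatewise powers of each vector. Their sample size calculation compares the variance with the marginal norms. It gives $O(D^{1-2/p}\epsilon^{-2})$ projections for error $\epsilon(\|x\|_p^p+\|y\|_p^p)$ at constant confidence. Taking medians multiplies this number by $L$.

For relative error, the power $D^{1-2/p}$ is necessary [2, 16], and linear sketches attain it [7]. Following [1, 14], Ganguly and Woodruff [5] gave a linear sketch with
$$O\big(D^{1-2/p}\epsilon^{-2}L+D^{1-2/p}\epsilon^{-4/p}L^{2/p}\log D\big)\tag{1}$$
measurements. For $L$ up to a small power of $D$, they proved that every linear sketch needs the first term, and also the second when $\epsilon$ is constant. A lower bound linear in $L$ is known for turnstile streams as well [17]. Encoders that see all rows together, such as [6], address a different problem.

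### 1.3 The Proposed Approach

Fix $p>2$ and $\gamma\in(0,1)$. All constants depend only on these two numbers, and $D$ is sufficiently large. Assume
$$0<\epsilon\le\tfrac12,\qquad \Phi\ge D^2,\qquad \delta\le 1/\log\Phi,\qquad L\epsilon^{-p}\le D^{1-\gamma}.\tag{2}$$
The last condition says that $D^{1-2/p}\epsilon^{-2}L^{2/p}$ is polynomially smaller than $D$.

**Theorem 1** *Under (2), there is an $(\epsilon,\delta)$-sketch of*
$$O\Big(D^{1-2/p}\,\epsilon^{-2}\,L^{\max\{2/p,\,1/2\}}\,\Lambda\Big)\ \text{words},$$
*where $\Lambda=\sqrt{\log D}\,\log\log D$ if $p<4$, and $\Lambda=\sqrt{\log D}\,\log^{5/2}(L\log D)$ if $p\ge4$.*

**Theorem 2** *Under (2), every $(\epsilon,\delta)$-sketch has $\Omega(D^{1-2/p}\epsilon^{-2}L^{2/p})$ words.*

For $2<p\le4$, the two bounds agree up to the factor $\Lambda$. This includes $p=4$, the main case of [13]. For $p>4$, a gap in the exponent of $L$ remains.

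For every $p>2$, Theorem 1 is polynomially smaller than (1) once $L\ge D^{\Omega(1)}$. If $\epsilon$ is constant and $\Phi=D^{O(1)}$, it is asymptotically smaller than (1) throughout the range (2). This remains true for constant $\delta$, by running the sketch with $\delta=1/\log\Phi$. When $\epsilon$ is small and $L$ is at most polylogarithmic in $D$, (1) can be the better bound.

The idea is to take as many projections as a linear sketch needs, and to store much less than one bit for each. We round the projections so coarsely that most of them agree for $x$ and $y$. A short linear hash then identifies the few that differ. Coarse rounding would normally destroy the high confidence. However, an encoder knows its own rounding error, so it can list the few coordinates where this error matters.

## 2 Two Basic Tools: Rounding and Sampling

### 2.1 Rounding with a Shared Dither

Recovering a difference from two linear hashes is due to Körner and Marton [9]. See [10] for its use with dithered quantizers. Let $q>0$, and let $U$ be uniform on $[0,1)^K$. For $t,t'\in\mathbb R^K$, define, coordinatewise,
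$$Q(t)=\lfloor t/q+U\rfloor,\qquad \xi(t)=t-q\big(Q(t)-U+\tfrac12\big),\qquad \Delta=Q(t)-Q(t').$$

**Lemma 1**

*(a) For every $t$, the vector $\xi(t)$ is uniform on $[-q/2,q/2)^K$. Also, $t-t'=q\Delta+\xi(t)-\xi(t')$.*

*(b) If $\sum_{b\in B}|t_b-t'_b|\le hq$ for a set $B$, then $\sum_{b\in B}|\Delta_b|\le3h$, except with probability $e^{-h}$.*

*(c) Let $\mathcal S\subset[-W,W]^K$ be a set of integer vectors, with $W\ge2$. There is a hash of $O(\log|\mathcal S|+\log W)$ bits such that the hashes of $Q(t)$ and $Q(t')$ determine $\Delta$ whenever $\Delta\in\mathcal S$. For $\mathcal S=\{\|\Delta\|_1\le3h\}$ with $h\ge1$, this is $O(h\log(2+K/h))$ bits.*

*Proof:* Part (a) follows from the definitions.

For (b), $|\Delta_b|$ is a nonnegative integer plus a Bernoulli variable, and its mean is $|t_b-t'_b|/q$. Hence $E\exp(\sum_B|\Delta_b|)\le e^{(e-1)h}$. Apply Markov's inequality.

For (c), take a prime $P$ just above $\max\{|\mathcal S|^2,2W\}$. A random linear map $\mathbb Z^K\to\mathbb Z_P$ identifies two given members of $\mathcal S$ with probability $1/P$, so some such map is injective on $\mathcal S$. The decoder subtracts the two hashes. The $l_1$ ball of integer radius $a$ has at most $\binom{2K+a}{a}$ integer points, which gives the last claim. □

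### 2.2 Nested Random Sampling

As in [7], let $S_0=\{1,\dots,D\}$, and let $S_{l+1}$ keep each member of $S_l$ independently with probability $1/2$. For fixed numbers $0\le f_i\le F$,
$$\sum_{i\in S_l}f_i\le 2\cdot2^{-l}\sum_{i=1}^Df_i+FL\qquad\text{except with probability }e^{-L}.\tag{3}$$
This follows from $E\exp(\sum_{S_l}f_i/F)\le\exp\big((e-1)2^{-l}\sum_if_i/F\big)$.

## 3 The Proposed Algorithms

Until Section 3.5, $L\ge2$ is a power of two with $L\epsilon^{-p}\le D^{1-\gamma}$. Put
$$\beta=1-2/p,\qquad c=\gamma\beta/2,\qquad k_0=D^\beta\epsilon^{-2}L^{2/p}.$$
Since $k_0=L\epsilon^{-p}(D\epsilon^p/L)^\beta$, we have
$$L\epsilon^{-p}D^{2c}\le k_0\le D.\tag{4}$$

Call $v$ an *$(r,\eta)$-estimate* of $z$ if $|v_i-z_i|>\eta$ for fewer than $r$ coordinates. We first give two sketches that produce such estimates. In both, $r\le L$ is a positive integer and $u=L/r$.

### 3.1 Using Normal Projections and Their Rounding Errors

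The first sketch takes about $\kappa u$ projections, but its size grows only like $\kappa\sqrt u$.

**Lemma 2** *Let $u\ge\ln D$ and $\kappa\ge r$. There is a sketch of*
$$O\big((\kappa\sqrt{u\log D}+L)\log u\big)$$
*bits which, if $\|z\|_2^2\le\kappa\eta^2$, gives an $(r,\eta)$-estimate of $z$ with probability $1-O(e^{-L})$.*

*Proof:* Rescale so that $\eta=1$. Let
$$K=\lceil400\kappa u\rceil,\qquad q=\sqrt{\kappa u/\ln D},\qquad h=K\sqrt{2\ln D/u}+L .$$
Let $\mathbf R\in\mathbb R^{D\times K}$ have i.i.d. $N(0,1)$ entries. The sketch of $x$ has two parts:

- the hash of $Q(\mathbf R^Tx)$ from Lemma 1(c), for the $l_1$ ball of radius $3h$;
- the vector $c_x$ obtained by rounding $\mathbf R\,\xi(\mathbf R^Tx)/K$ to the nearest multiples of $1/2$.

The decoder recovers $\Delta=Q(\mathbf R^Tx)-Q(\mathbf R^Ty)$ and outputs
$$v=\frac qK\mathbf R\Delta+c_x-c_y .$$
By Lemma 1(a),
$$\|v-\mathbf R\mathbf R^Tz/K\|_\infty\le\tfrac12.\tag{5}$$

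*The second part is short.* By Lemma 1(a), $\xi=\xi(\mathbf R^Tx)$ is independent of $\mathbf R$. Given $\xi$, the coordinates of $\mathbf R\xi/K$ are independent centered normals of variance at most $q^2/(4K)\le1/(1600\ln D)$. So each coordinate of $c_x$ is nonzero with probability at most $D^{-2}$, and the probability of $t$ or more nonzeros is at most $D^{-t}$.

Except with probability $2e^{-L}$, the vector $c_x$ thus has at most $L/\ln D$ nonzeros, each at most $D$ in absolute value. Such a vector takes $O(L)$ bits. If $c_x$ does not fit, the encoder stores zero and we count a failure.

*The unrounded estimate is accurate.* The case $z=0$ is immediate, so let $\bar z=z/\|z\|_2$ and $g=\mathbf R^T\bar z\sim N(0,I_K)$. The matrix $(I-\bar z\bar z^T)\mathbf R$ is independent of $g$. We may therefore write, with $g'\sim N(0,I_D)$ independent of $g$,
$$\frac{\mathbf R\mathbf R^Tz}{K}-z=\zeta z+\frac{\|z\|_2\|g\|_2}{K}\,g',\qquad \zeta=\frac{\|g\|_2^2}{K}-1-\frac{\|g\|_2\langle g',\bar z\rangle}{K}.$$
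We use the bounds of [11]: each of the events $\chi^2_m>m+2\sqrt{ms}+2s$ and $\chi_m^2<m-2\sqrt{ms}$ has probability at most $e^{-s}$. Note that $K\ge400L$ and $\binom Dr\le e^L$. With probability $1-O(e^{-L})$,
$$\Big|\frac{\|g\|_2^2}{K}-1\Big|\le4\sqrt{L/K},\qquad|\langle g',\bar z\rangle|\le\sqrt{2L},\qquad\max_{|I|=r}\|g'_I\|_2^2\le8L .$$
Then $\|g\|_2^2\le2K$ and $|\zeta|\le6\sqrt{L/K}$. On any $r$ coordinates, the error has $l_2$ norm at most $(6+4)\sqrt{\kappa L/K}\le\sqrt r/2$. So fewer than $r$ coordinates have error above $1/2$, and (5) gives the required accuracy.

*The decoder recovers $\Delta$.* When $\|g\|_2^2\le2K$, we have $\|\mathbf R^Tz\|_1\le K\sqrt{2\kappa}\le hq$. Lemma 1(b) applies, with failure probability $e^{-h}\le e^{-L}$. Since $K/h\le\sqrt u$, the hash has $O(h\log u)$ bits. □

### 3.2 Using Sparse Projections

For small $u$, it is cheaper to round the counters of CountSketch [4]. Call $z$ *$(\kappa,\eta)$-spread* if $\|z\|_\infty\le D\eta$ and there is a set $H$ with
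$$|H|\le\kappa D^{-c},\qquad\max_{i\notin H}|z_i|\le\frac{\eta}{\ln D},\qquad\sum_{i\notin H}z_i^2\le\kappa\eta^2 .$$

**Lemma 3** *Let $LD^c\le\kappa\le D^2$. There is a sketch of*
$$O\big(\kappa\,(1+u/\log D)\sqrt{\log D}\,\log\log D\big)$$
*bits which, if $z$ is $(\kappa,\eta)$-spread, gives an $(r,\eta)$-estimate of $z$ with probability $1-O(e^{-L})$.*

*Proof:* Rescale so that $\eta=1$, and let $K=\lceil4\kappa\ln D\rceil$. A *table* gives each coordinate $i$ an independent uniform bucket $b(i)\in\{1,\dots,K\}$ and an independent sign $\sigma_i$. It records the signed sum in each bucket. We use $s$ independent tables, where $s$ is the least odd integer above $(20/c)(1+u/\ln D)$. Each table is rounded with $q=1/2$ and hashed by Lemma 1(c). The estimate $v_i$ is the median over the tables of $\sigma_iq\Delta_{b(i)}$.

Fix a set $B\supseteq H$. Let $N_b$ be the contribution to bucket $b$ of the coordinates of $z$ outside $B$. For any $t$ fixed buckets and $0<\lambda\le\ln D$, summing over the signs of the $N_b$ gives
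$$E\exp\Big(\lambda\sum_b|N_b|\Big)\le2^t\prod_{i\notin B}\Big(1+\frac tK(\cosh\lambda z_i-1)\Big)\le2^te^{t\lambda^2\kappa/K}.\tag{6}$$

*Size.* Take $B=H$, $t=K$ and $\lambda=\sqrt{K/\kappa}$. Then $\sum_b|N_b|\le3\sqrt{K\kappa}$, except with probability $e^{-K}$. Put $h=6\sqrt{K\kappa}$. By Lemma 1(b), except with further probability $e^{-h}$, the vector $\Delta$ has $l_1$ norm at most $3h$ on the buckets that miss $H$. There are at most $\kappa D^{-c}$ other entries, each at most $2D^2+1$ in absolute value.

The logarithm of the number of such vectors is
$$O\big(h\log(2+K/h)+\kappa D^{-c}\log D\big)=O\big(\kappa\sqrt{\log D}\,\log\log D\big).$$
We hash for this set. All tables are decoded, except with probability $s(e^{-K}+e^{-h})\le e^{-L}$.

*Accuracy.* Call a table *bad for $i$* if the other coordinates of $z$ contribute more than $1/2$, in absolute value, to bucket $b(i)$. Fix a set $I$ of $t$ coordinates, $1\le t\le r$. We claim that a table is bad for all of $I$ with probability at most $D^{-ct/5}$.

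Let $B=H\cup I$, so that $|B|\le KD^{-c}$. Place $B\setminus I$ first, and then the members of $I$ one at a time. Each lands in an occupied bucket with conditional probability at most $D^{-c}$. If at least $t/2$ members of $I$ share a bucket with another member of $B$, then at least $t/4$ such landings occurred. This has probability at most $2^tD^{-ct/4}$.

Otherwise, the placement of $B$ determines more than $t/2$ distinct buckets, each of which must have $|N_b|>1/2$. By (6) with $\lambda=\ln D$, this has probability at most $2^tD^{-t/8}$. Since $c<1/2$, the claim follows.

If $|v_i-z_i|>1$, then at least half of the tables are bad for $i$. A union bound over sets of $r$ coordinates, and over the patterns of bad tables, bounds the probability of $r$ such errors by
$$D^r\,2^{rs}D^{-crs/10}\le D^{r-crs/20}\le e^{-L}.\qquad\square$$

### 3.3 Using Several Accuracies on Each Sample

In this section and the next, $\|z\|_p\le1$. Hölder's inequality gives $\|z\|_2^2\le D^\beta$. For $0\le l\le l_*=\lceil\log_2(D/L)\rceil$, define
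$$\alpha_l=(l+1)^{-4},\qquad T_l=\Big(\frac{\alpha_l}{L2^l}\Big)^{1/p},\qquad\eta_l=\epsilon T_l .$$
We estimate $z$ on $S_l$ to accuracy about $\eta_l$, allowing $O(L)$ exceptions of controlled total size.

**Lemma 4** *There is a sketch of $O(D^\beta\epsilon^{-2}L^{\max\{2/p,1/2\}}\Lambda)$ bits that gives vectors $w^l\in\mathbb R^{S_l}$, $0\le l\le l_*$. With probability $1-O(e^{-L}\log^2D)$, there are sets $X_l\subseteq S_l$ with $|X_l|\le2L$ such that*

*(i) $|w^l_i|\le|z_i|$ and $|w_i^l-z_i|\le4\eta_l$ for $i\in S_l\setminus X_l$;*

*(ii) $\sum_{i\in X_l}\min\{|w_i^l-z_i|,T_l\}=O(L\eta_l)$;*

*(iii) $\sum_{i\in X_0}|w_i^0-z_i|^p=O(\epsilon^p)$.*

*Given $S_l$, the pair $(w^l,X_l)$ is independent of $S_{l+1}$.*

*Proof:* At level $l$, set the coordinates outside $S_l$ to zero. For $0\le j\le J_l$, we use an independent sketch to obtain an $(r_j,\eta_{l,j})$-estimate $v^j$, where $r_j=L2^{-j}$. Thus $u=2^j$. The parameters are chosen below and satisfy $\eta_{l,0}\le\eta_l$ and $\eta_{l,j}\ge1/D$.

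We combine the estimates by the rule of Lepski [12]. For each $i$, take the smallest $j$ such that the intervals $v_i^{j'}\pm\eta_{l,j'}$, $j\le j'\le J_l$, have a common point. Choose such a point, and move it toward zero by $2\eta_l$, stopping at zero. The result is $w_i^l$.

Let $X_l$ consist of the coordinates $i$ for which some interval misses $z_i$. Then $|X_l|\le\sum_jr_j\le2L$, and (i) holds. Say that $i\in X_l$ has *type $j$* if $j$ is the largest index whose interval misses $z_i$. There are fewer than $r_j$ coordinates of type $j$. If $j<J_l$, they satisfy
$$|w_i^l-z_i|\le2\eta_{l,j+1}+2\eta_l.\tag{7}$$

*Level $0$.* Take $J_0=\log_2L$ and $\eta_{0,j}=\eta_0\,2^{j/p}a_j$, where
$$a_j=(j+1)^{-1}\ \text{ if }p<4,\qquad a_j=(J_0+1)^{-1/p}\ \text{ if }p\ge4 .$$
No coordinate has type $J_0$, because $r_{J_0}=1$. Since $L\eta_0^p=\epsilon^p$ and $\sum_ja_j^p=O(1)$, (7) gives (iii). Hölder's inequality then gives (ii) for $l=0$.

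Use $\kappa=D^\beta/\eta_{0,j}^2=k_02^{-2j/p}a_j^{-2}$, which is at least $r_j$. If $2^j\ge\ln D$, apply Lemma 2. Otherwise $\kappa\ge k_0/\ln D$, and at most $L\epsilon^{-p}\log^{O(1)}D$ coordinates exceed $\eta_{0,j}/\ln D$. By (4), Lemma 3 applies. The total size is
$$O\Big(k_0\sqrt{\log D}\sum_{j=0}^{J_0}a_j^{-2}\,2^{j(1/2-2/p)}(j+\log\log D)+L\log^2L\Big).\tag{8}$$
For $p<4$, the sum is $O(\log\log D)$. For $p\ge4$, it is $O(L^{1/2-2/p}\log^{5/2}(L\log D))$. The last term is $O(k_0)$ by (4).

*Levels $l\ge1$.* Take $J_l=\min\{\log_2L,\lceil\log_2(1/\epsilon)\rceil\}$ and $\eta_{l,j}=\eta_l2^{2j/3}$. By (7), the types $j<J_l$ contribute $O(L\eta_l\sum_j2^{-j/3})$ to (ii). At most $\epsilon L$ coordinates have type $J_l$, and they contribute at most $\epsilon LT_l=L\eta_l$. This proves (ii).

Here we always use Lemma 3, with $\kappa=Ck_0(l+1)^{-2}2^{-4j/3}$ for a large constant $C$. To check its hypotheses, put $\tau=\eta_{l,j}/\ln D$. By (3), the number of coordinates in $S_l$ exceeding $\tau$ is at most
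$$2\cdot2^{-l}\tau^{-p}+L\le L\epsilon^{-p}2^{-4j/3}\log^{O(1)}D\le\kappa D^{-c}.$$
We used $p>2$, $2^j\le2/\epsilon$ and (4). In particular, $\kappa\ge LD^c$. By (3) again, the squares of the other coordinates in $S_l$ sum to at most
$$2\cdot2^{-l}D^\beta+\tau^2L\le\eta_{l,j}^2\Big(2k_02^{-l\beta}(l+1)^{8/p}2^{-4j/3}+L\Big)\le\kappa\eta_{l,j}^2 .$$
So the sampled vector is $(\kappa,\eta_{l,j})$-spread. Each sketch has $O(\kappa2^j\sqrt{\log D}\log\log D)$ bits. Summing over $l$ and $j$ gives $O(k_0\sqrt{\log D}\log\log D)$.

There are $O(\log^2D)$ pairs $(l,j)$, which gives the failure probability. □

### 3.4 Estimating the Distance

Each sample is used to correct the errors made on the previous one. Related recursive and telescoping estimators appear in [3, 18]. Let $\phi_{-1}(t)=|t|^p$, and let $\phi_l(t)=\min\{|t|,T_l\}^p$ for $l\ge0$. The estimator is
$$\hat d=\sum_{i=1}^D|w_i^0|^p+\sum_{l=1}^{l_*}2^l\sum_{i\in S_l}\Big(\phi_{l-1}(w_i^l)-\phi_{l-1}(w_i^{l-1})\Big).$$

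**Lemma 5** *If $\|z\|_p\le1$, then $|\hat d-d_{(p)}|=O(\epsilon)$ with probability $1-O(e^{-L}\log^2D)$.*

*Proof:* Put $\psi_l=\phi_{l-1}-\phi_l$ and $e_i^l=\phi_l(w_i^l)-\phi_l(z_i)$. For $i\in S_l$, let $\sigma_i^l=-1$ if $i\in S_{l+1}$, and $\sigma_i^l=1$ otherwise. Rearranging,
$$\hat d-d_{(p)}=\sum_{l=0}^{l_*}2^l\sum_{S_l}\big(\psi_l(w_i^l)-\psi_l(z_i)\big)+\sum_{l=0}^{l_*-1}2^l\sum_{S_l}\sigma_i^le_i^l+2^{l_*}\sum_{S_{l_*}}e_i^{l_*}.\tag{9}$$
Let $n_l=\#\{i:|z_i|>T_l\}$. Besides the conclusions of Lemma 4, we may assume by (3) that $|S_{l_*}|\le3L$ and that, for all $l$,
$$2^l\sum_{S_l}\phi_l(z_i)\le3,\qquad 2^lT_l^p\,\#\{i\in S_l:|z_i|>T_l\}\le2T_l^pn_l+\alpha_l.\tag{10}$$

*Coordinates in $X_l$.* Note that $T_{l-1}\le6T_l$. Between $w$ and $z_i$, the function $\phi_l$ changes by $O(T_l^{p-1}\min\{|w-z_i|,T_l\})$. The same holds for $\psi_l$ when $l\ge1$. By (ii), these terms contribute $O(2^lT_l^{p-1}L\eta_l)=O(\epsilon\alpha_l)$ at level $l$.

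The terms with $\psi_0(t)=\max\{|t|^p-T_0^p,0\}$ contribute at most $\sum_{X_0}\big||w_i^0|^p-|z_i|^p\big|$. This is $O(\epsilon)$ by (iii) and Hölder's inequality.

It remains to bound the three sums in (9) over $i\notin X_l$, where (i) holds.

*First sum.* A term vanishes unless $|z_i|>T_l$. For $l=0$, it is then at most $4p\epsilon|z_i|^p$ in absolute value. For $l\ge1$, it is $O(\epsilon T_l^p)$ before the weight $2^l$. Since $T_l^p$ at least halves at each level, $\sum_lT_l^pn_l\le2\|z\|_p^p$. By (10), the total is $O(\epsilon)$.

*Second sum.* We have $|e_i^l|\le4p\eta_l\min\{|z_i|,T_l\}^{p-1}$. By (10),
$$\sum_{S_l\setminus X_l}(2^le_i^l)^2=O\Big(4^l\eta_l^2T_l^{p-2}\sum_{S_l}\phi_l(z_i)\Big)=O(\epsilon^2\alpha_l/L).$$
Given $(S_l,w^l,X_l)$, the $\sigma_i^l$ are independent uniform signs. By Hoeffding's inequality, level $l$ contributes $O(\epsilon\sqrt{\alpha_l})$, except with probability $2e^{-L}$. These bounds sum to $O(\epsilon)$.

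*Third sum.* It has at most $3L$ terms, so it is $O(2^{l_*}L\eta_{l_*}T_{l_*}^{p-1})=O(\epsilon)$. □

### 3.5 From Additive to Relative Error

*Proof of Theorem 1:* Apply Lemmas 4 and 5 with three changes of parameters. Replace $L$ by a power of two that is a large constant multiple of $\ln(1/\delta)$, replace $\epsilon$ by a small constant multiple of itself, and replace $\gamma$ by $\gamma/2$.

Store the resulting sketch of $x/\rho$ for each $\rho=1,2,4,\dots,2^{\lceil\log_2\Phi\rceil}$. This has the stated size. Since $\log D\le\log\Phi\le1/\delta$, a union bound shows that, with probability at least $1-\delta$, every scale $\rho\ge\|z\|_p$ gives an estimate with
$$|\hat d_\rho-d_{(p)}|\le\tfrac\epsilon2(\rho/3)^p .$$

The decoder starts at the largest scale. If $\hat d_\rho\le(\rho/3)^p$, then $d_{(p)}\le(\rho/2)^p$, so it can pass to $\rho/2$. Otherwise $d_{(p)}\ge\frac12(\rho/3)^p$, and it outputs $\hat d_\rho$, which has relative error at most $\epsilon$. If it passes below $\rho=1$, then $z=0$ and it outputs $0$. □

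## 4 Discussions

### 4.1 The Exponent $2/p$ Cannot Be Lowered

**Lemma 6** *Let $L\ge8$, $0<\epsilon\le1/2$, $L\epsilon^{-p}\le D^{1-\gamma}$ and $\Phi\ge D^2$. There are a constant $c_1>0$ and a distribution on pairs of integer vectors, with entries and distance at most $\Phi$, with the following property. Every deterministic scheme that stores at most $c_1D^{1-2/p}\epsilon^{-2}L^{2/p}\log\Phi$ bits about $x$ has relative error above $\epsilon$ with probability at least $e^{-L/2}$. This holds even if the decoder sees $y$ in full.*

*Proof:* See Appendix A. □

Theorem 2 follows by averaging over the randomness of the sketch, because $e^{-L/2}>\delta$.

The lemma also shows that the union bound over pairs loses nothing. Take $L=\ln n$ and draw $\lfloor n/2\rfloor$ independent pairs. A sketch below the stated size is correct on all of them with probability at most $\exp(-\lfloor n/2\rfloor/\sqrt n)$. So for $2<p\le4$, in the range (2), the optimal number of words per row for $n$ rows is $D^{1-2/p}\epsilon^{-2}\log^{2/p}n$, up to the factor $\Lambda$.

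### 4.2 The Case $p>4$

The threshold $p=4$ comes from the sum in (8). For $p<4$, the most expensive task is to estimate about $L$ coordinates of size $L^{-1/p}$, and this is the instance behind Lemma 6. For $p>4$, our most expensive task is to estimate one large coordinate with failure probability $e^{-L}$. We do not know whether the resulting factor $\sqrt L$ is necessary. We also do not know whether $\Lambda$ can be removed.

### 4.3 Computation and Updates

Our bounds concern storage. The decoder in Lemma 1(c) searches the set $\mathcal S$, and we make no claim about its running time. The sketch does not support additive updates to $x$, so the streaming lower bound of [17] does not apply to it.

## 5 Conclusion

For $p>2$, the factor $\log(1/\delta)$ in the size of a distance sketch can be reduced by giving up linearity. Rounded random projections lower it to $\log^{2/p}(1/\delta)$ for $2<p\le4$, where this exponent is optimal, and to $\log^{1/2}(1/\delta)$ for $p>4$, up to logarithmic factors in $D$. The optimal exponent for $p>4$ lies between $2/p$ and $1/2$.

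## A Proof of Lemma 6

We bound the effect of shifting one coordinate by the Hellinger method of [2]; see also [15]. A Fourier argument then passes to about $L$ coordinates at once. For distributions $P$ and $P'$, write
$$\mathrm{BC}(P,P')=\sum\sqrt{PP'},\qquad \mathsf h^2=1-\mathrm{BC}.$$
We use three standard facts. The quantity $\mathsf h$ is a metric, and $\mathsf h^2$ is at most the total variation distance. In nats, $\mathrm{KL}\ge2\mathsf h^2$. Every test between two equally likely hypotheses errs with probability at least $\mathrm{BC}^2/4$.

**The distribution.** Let $k_0=D^{1-2/p}\epsilon^{-2}L^{2/p}$, and put
$$m=\lfloor\tfrac14\log_2\Phi\rfloor,\qquad\vartheta=8L/D,\qquad B=\lceil4\vartheta^{-1/p}\rceil,\qquad G=\lceil4\epsilon(B+2)\rceil+4 .$$
Since $\epsilon B\ge1$, we have $G=O(\epsilon B)$ and hence
$$\vartheta G^2=O(L/k_0).\tag{11}$$
Draw the following independently:

- $A$ uniform on $\{1,\dots,D2^m\}^D$;
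- $u_0,\dots,u_{m-1}$ uniform on $\{0,1\}^D$;
- a level $l$ uniform on $\{0,\dots,m-1\}$, and a uniform bit $\omega$;
- $s\in\{0,\pm1\}^D$ with i.i.d. entries, each sign having probability $\vartheta/2$.

Let $A_j=A+\sum_{j'>j}2^{j'}u_{j'}$, and set
$$x=A_{-1},\qquad y=A_l+2^l(B+\omega G)s .$$
For large $D$, all entries and the distance are at most $\Phi$.

**A good estimate reveals $\omega$.** Fix $l$ and $s$. The coordinates of $(x-A_l)/2^l$ are i.i.d. in $[0,2)$. Let $N$ be the sum of their $p$th powers outside the support of $s$, and let $\mu=EN\le2^pD$. Let $t$ be the size of that support.

By the Chernoff and Hoeffding bounds, both $t\ge4L$ and $|N-\mu|\le\epsilon D$ hold, except with overall probability
$$e^{-L}+2\exp(-2\epsilon^2D/4^p)\le3e^{-L}.$$
On this event,
$$2^{-lp}d_{(p)}\le d_0:=\mu+\epsilon D+t(B+2)^p\quad\text{if }\omega=0,$$
$$2^{-lp}d_{(p)}\ge d_1:=\mu-\epsilon D+t(B+G-2)^p\quad\text{if }\omega=1.$$
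We have $(B+G-2)^p\ge(1+8\epsilon)(B+2)^p$ and $tB^p\ge4^pD/2$. Therefore
$$(1-\epsilon)d_1-(1+\epsilon)d_0\ge2\epsilon\big(tB^p-(2^p+1)D\big)>0 .$$
So a scheme with failure probability $\delta'$ gives a test for $\omega$ with error at most $\delta'+3e^{-L}$. The test sees $l$, $s$, $y$ and the stored $k$-bit string $W=W(x)$.

**Shifting one coordinate.** Fix $l$. Let $P$ be the law of $(W,A_l)$, and let $\pi$ be the law of $A_l$. Write $\tau_vP(w,a)=P(w,a+v)$, and define $\tau_v\pi$ in the same way. Put $I_l=I(u_l;W\mid A_l)$. Then $I_l=H(W\mid A_l)-H(W\mid A_{l-1})$, so $\sum_lI_l\le k$.

Fix a coordinate $i$ and let $v=2^le_i$. Let $P_0$ and $P_1$ be the laws of $(W,A_l)$ given $u_{l,i}=0$ and $u_{l,i}=1$. There are distributions $f_a$, for $a\in\mathbb Z^D$, such that
$$P_0(w,a)=\pi(a)f_a(w),\qquad P_1(w,a)=\pi(a)f_{a+v}(w).$$
Hence $\mathsf h(P_1,\tau_vP_0)=\mathsf h(\pi,\tau_v\pi)$. Since $\pi$ is a mixture of translates of the law of $A$, we have $\mathsf h^2(\pi,\tau_v\pi)\le1/D$. The triangle inequality through $P_1$ and $\tau_vP_0$ gives
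$$\mathsf h^2(P,\tau_vP)\le3\big(\mathsf h^2(P,P_1)+\mathsf h^2(P_0,P)+1/D\big)\le3\big(I(u_{l,i};W,A_l)+1/D\big).$$
The bits $u_{l,i}$ are independent of each other and of $A_l$. Summing over $i$,
$$\mathcal E_l:=\sum_{i=1}^D\mathsf h^2(P,\tau_{2^le_i}P)\le3(I_l+1).\tag{12}$$

**Shifting many coordinates.** Let $F_w$ be the Fourier transform of the finitely supported function $a\mapsto\sqrt{P(w,a)}$ on $\mathbb Z^D$. By Parseval's identity, $\sum_w|F_w|^2$ is a probability density for the normalized measure on $[-\pi,\pi]^D$. If $\theta$ has this density, then
$$\mathrm{BC}(P,\tau_vP)=E_\theta\cos\langle\theta,v\rangle\qquad\text{for all }v\in\mathbb Z^D.$$
In particular, $\mathcal E_l=E_\theta\sum_i(1-\cos2^l\theta_i)$.

We use $1-a\ge e^{-2a}$ for $0\le a\le1/2$, the bound $1-\cos Ga\le G^2(1-\cos a)$ for integer $G$, and Jensen's inequality. They give
$$E_s\,\mathrm{BC}(P,\tau_{2^lGs}P)=E_\theta\prod_{i=1}^D\Big(1-\vartheta\big(1-\cos2^lG\theta_i\big)\Big)\ge\exp(-2\vartheta G^2\mathcal E_l).$$

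**Conclusion.** Given $l$ and $s$, the laws of $(W,y)$ under $\omega=0$ and $\omega=1$ are translates of $P$ that differ by $2^lGs$. Average over $l$ and $s$, and apply Jensen's inequality and (12). Every test errs with probability at least
$$\tfrac14\exp\big(-12\vartheta G^2(k/m+1)\big).$$
Suppose $k\le c_1k_0\log\Phi$, with $c_1$ small and $D$ large. By (11), this probability is at least $\frac14e^{-L/4}$. Therefore, for $L\ge8$,
$$\delta'\ge\tfrac14e^{-L/4}-3e^{-L}\ge e^{-L/2}.\qquad\square$$
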